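\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.25in]{geometry}

\newcommand{\df}[1]{\textit{#1}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\da}{\delta}
\newcommand{\ta}{\theta}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ls}{Ls}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{Recovering utility with at most one lottery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chambers, Echenique and Lambert show that when monotone preferences over monetary Anscombe-Aumann acts converge, so do their normalized utilities. We bound the error in the utility by a constant times the error in the preference, with arbitrary prizes and states. We then show that almost all of the Anscombe-Aumann domain can be discarded. For variational and other translation-invariant preferences with one regular event, choices among deterministic acts and a single lottery recover the utility index and the aggregator at this linear rate, which is optimal. Any lottery with non-indifferent prizes will do. We also determine when the lottery is needed. In the variational class, it is needed exactly when choices among deterministic acts are max-min.
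\end{abstract}
\maketitle

\section{Introduction}

An analyst who has learned an agent's preferences approximately would like to conclude that she has also learned his risk attitude, his beliefs, and his attitude towards ambiguity. Chambers, Echenique and Lambert \cite{CEL23}, henceforth CEL, justify this step. Their main result (Theorem 2) concerns finitely many states, prizes in a compact interval of money, and preferences that respect stochastic dominance. It says that if preferences over all Anscombe-Aumann acts converge, then the normalized utility functions, utility indices and aggregators converge as well.

The theorem gives no rate, and it asks for a great deal of data. Preferences must be learned over all state-contingent lotteries, although many datasets record only choices among state-contingent payments. The lotteries are central to the argument: mixtures of the best and worst prizes form a ruler against which every act is measured. In this paper we obtain the optimal rate, and we show that the leading models of ambiguity do not need the ruler.

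We first keep the lotteries and remove the other assumptions. For arbitrary prizes and states, and with no objective order on prizes, the error in the utility is at most the largest loss that the agent suffers when a binary choice is made for him using the estimated preference (Theorem~\ref{thm:AA}). This result is elementary, and it contains CEL's theorem.

Our main result removes the lotteries (Theorem~\ref{thm:main}). It covers translation-invariant aggregators, which include the subjective expected utility, max-min, Choquet and variational models. We assume that there is one event on which small bets respond to both of their payoffs. Then choices among deterministic acts and \emph{one} nondegenerate lottery recover the whole representation, with an error that is linear in the error of the preference. The lottery can be dropped, at no cost in the rate, unless choices among deterministic acts have a constant-linear representation. In that case exactly one real parameter is left unidentified, and every estimate is linearly close to the identified set.

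For variational preferences the answer takes a simple form (Corollary~\ref{cor:var}). On deterministic acts, identification, recovery, and recovery at a linear rate are equivalent, and they hold if and only if the agent is not a max-min agent. CEL stress that identification need not deliver recovery. Here, with utilities normalized by their range, it does.

We complete the picture with an explicit lottery-free bound for biseparable models (Theorem~\ref{thm:bisep}), and with error bounds for finite experiments (Corollary~\ref{cor:finite}).

\medskip\noindent\textit{Related literature.}
The closest paper is CEL, which builds on the preference recovery results of \cite{CEL21} and on the jointly continuous utilities of Mas-Colell \cite{MC}. Chen and Liu \cite{CL} estimate a von Neumann-Morgenstern index from discrete choices with errors. Chambers and Echenique \cite{CE} show that a preference which nearly satisfies an axiom has a utility near the corresponding model. Our question is different: both preferences belong to the model, and we compare their parameters. Nascimento \cite{N} proves a stable version of Harsanyi's aggregation theorem. With one individual, his measure of Pareto violations is the loss that we use, and his result is a close relative of Theorem~\ref{thm:AA} for constant acts. It requires affine utilities on a convex domain, which is the structure that Theorem~\ref{thm:main} does without.

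Exact uniqueness without lotteries has a longer history. Strzalecki \cite{St} points out that multiplier preferences cannot be told apart from expected utility on deterministic acts, and that objective lotteries separate them. Theorem~\ref{thm:main} shows that this exponential change of scale is the only obstruction, even approximately. Luce and Narens \cite{LN} classify monotone binary operations by their groups of automorphisms, and find that the interval-scale case is the rank-dependent linear one. The uniqueness part of our theorem is a relative of their classification, for many states and a bounded range of utility. Ghirardato and Marinacci \cite{GM} prove that biseparable utility is cardinal, and Theorem~\ref{thm:bisep} makes the preference midpoints of Ghirardato, Maccheroni, Marinacci and Siniscalchi \cite{GMMS} quantitative. We know of no earlier result that gives recovery, with or without a rate, for variational preferences in the absence of a full set of lotteries.

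Our proofs borrow three standard devices: the doubling argument of Hyers \cite{Hy}, the comparison of certainty equivalents of Pratt \cite{Pr}, and the decay-of-oscillation and blow-up arguments of elliptic regularity theory.

\section{The Question}\label{sec:question}

An agent has utility $V$. The analyst observes choices from a set $Y$ of acts, and fits a utility $\hat V$ from some model. Her data can only discipline the way in which $\hat V$ ranks the elements of $Y$. Suppose that this ranking is nearly correct. Must the components of $\hat V$ be near those of $V$? If so, how near, and how small can $Y$ be?

The answer depends on the model from which $\hat V$ is drawn. A larger model is more likely to contain the truth, but it also contains more utilities that mimic the truth on $Y$. Our bounds hold uniformly over all estimates in the stated model. In particular, we impose no compactness or common modulus of continuity on the estimates, and the method of estimation is irrelevant.

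\section{The Model}\label{sec:model}

\subsection{Definitions and notation}

Let $S$ be a set of \df{states} with an algebra of \df{events}, and let $Z$ be a measurable space of \df{prizes}. Fix a convex set of probability measures on $Z$ that contains the point masses $\da_z$, and call its elements \df{lotteries}. An \df{act} is a measurable map from states to lotteries that takes finitely many values. We identify lotteries with constant acts and prizes with point masses. Write $X$ for the set of acts, $X_0$ for the set of \df{deterministic} acts, which pay a prize in each state, and $X_\ell=X_0\cup\{\ell\}$ for a lottery $\ell$.

Let $B$ be the set of simple measurable functions $x:S\to[0,1]$. For an event $E$, the function $sEt$ equals $s$ on $E$ and $t$ elsewhere. An \df{aggregator} is a weakly increasing map $H:B\to[0,1]$ with $H(c)=c$ for constants $c$. An \df{index} is a measurable function $u:Z\to[0,1]$ that attains $0$ and $1$. All norms are supremum norms, and a subscript indicates the domain.

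A \df{standard representation} is a pair $(V,u)$, where $u$ is an index and $V:X\to[0,1]$ satisfies $V(p)=\int u\,dp$ for each lottery $p$. It is \df{aggregative}, with aggregator $H$, if
\[
V(f)=H\Bigl(\int u\,df(\cdot)\Bigr)\quad\text{for all } f\in X.
\]
The terms are CEL's. Their representations are the special case in which $S$ is finite, $Z=[a,b]$, and $V$ is continuous and monotone in first-order stochastic dominance.

\subsection{The distance between preferences}

For $Y\subseteq X$, the \df{regret} of $\hat V$ is
\[
r_Y=r_Y(V,\hat V)=\sup\{V(f')-V(f): f,f'\in Y,\ \hat V(f)\geq \hat V(f')\}.
\]
It depends on $\hat V$ only through the preference that $\hat V$ induces on $Y$. Clearly
\begin{equation}\label{eq:trivial}
0\leq r_Y\leq 2\norm{V-\hat V}_Y.
\end{equation}
So a bound on the utility error that is linear in the regret has the best possible order.

CEL measure preferences by closed convergence. Recall that $\Ls(\succeq^k)$ is the set of limits of subsequences of pairs $(f_k,f'_k)$ with $f_k\succeq^k f'_k$. Closed convergence of $\succeq^k$ to $\succeq$ requires, among other things, that $\Ls(\succeq^k)\subseteq{\succeq}$.

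\begin{proposition}\label{prop:closed}
Let $Y$ be a compact metric space on which $V$ is continuous, and let $V$ and $V^k$ represent $\succeq$ and $\succeq^k$ on $Y$. Then $r_Y(V,V^k)\to0$ if and only if $\Ls(\succeq^k)\subseteq{\succeq}$.
\end{proposition}

If $V$ is $L$-Lipschitz and pairs carry the maximum metric, then $r_Y$ is also at most $2L$ times the Hausdorff distance between the two preferences.

\subsection{Anscombe-Aumann acts}

\begin{theorem}\label{thm:AA}
Let $(V,u)$ and $(\hat V,\hat u)$ be standard representations.
\begin{enumerate}
\item $\norm{u-\hat u}\leq\norm{V-\hat V}_X\leq r_X\leq 2\norm{V-\hat V}_X$.
\item If they are aggregative, then $\norm{H-\hat H}\leq \norm{V-\hat V}_X$.
\end{enumerate}
\end{theorem}

Together with Proposition~\ref{prop:closed}, this implies Theorem 2 of CEL and shows that $\Ls(\succeq^k)\subseteq{\succeq}$ is necessary and sufficient for its conclusion. The two utilities need not agree on which prizes are best and worst.

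The constants relating $r_X$ to $\norm{V-\hat V}_X$ are sharp. If $\hat u=u$ and $\hat H\geq H$, the two quantities are equal. If there are two states, $\hat u=u$, and $V$ and $\hat V$ are expected utilities with priors $(\frac12+\eta,\frac12-\eta)$ and $(\frac12,\frac12)$, they equal $2\eta$ and $\eta$.

\section{Utility recovery with at most one lottery}\label{sec:main}

From now on, a \df{representation} is a pair $(u,H)$ of an aggregator and an index that is \emph{onto} $[0,1]$. Surjectivity is automatic for a continuous index on a connected space, and hence in CEL's setting. The utilities of $(u,H)$ and $(\hat u,\hat H)$ are denoted $V$ and $\hat V$, and the distance between the two representations is
\[
\rho=\norm{u-\hat u}+\norm{H-\hat H}.
\]

Some restriction on aggregators is now unavoidable. Let $\ell$ have finite support, and let $\varphi$ be an increasing homeomorphism of $[0,1]$ that fixes $\int u\,d\ell$ and the utilities of the prizes of $\ell$. Then $(\varphi\circ u,\varphi\circ H\circ\varphi^{-1})$ and $(u,H)$ rank $X_\ell$ in the same way. Here and below, functions on $[0,1]$ act on $B$ state by state.

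\subsection{Translation-invariant preferences}

An aggregator, or a representation that uses it, is
\begin{itemize}
\item \df{translation invariant} if $H(x+c)=H(x)+c$ whenever $c\in\R$ and $x,x+c\in B$;
\item \df{constant-linear} if $H(Ax+c)=AH(x)+c$ whenever $A>0$, $c\in\R$ and $x,Ax+c\in B$;
\item \df{variational} if it is translation invariant and concave;
\item \df{max-min} if it is constant-linear and concave.
\end{itemize}
With finitely many states, the last two are the aggregators $\min_\pi\{\pi\cdot x+c(\pi)\}$ of \cite{MMR} and $\min_{\pi\in\Pi}\pi\cdot x$ of \cite{GS}. Choquet integrals \cite{Sc} are constant-linear.

The distance $\rho$ controls the parameters of these models. If $H$ and $\hat H$ are variational, then by convex duality $\norm{H-\hat H}$ is the uniform distance between their least cost functions, given by $c(\pi)=\max_{x\in B}\{H(x)-\pi\cdot x\}$. If they are max-min, it is the Hausdorff distance in total variation between their sets of priors.

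\begin{definition}
An event $E$ is \df{regular} for $H$ if there is $\al\in(0,\frac12)$ such that the function $m(d)=H(dE0)$ satisfies
\[
\al\leq\frac{m(d')-m(d)}{d'-d}\leq1-\al\quad\text{for all }0\leq d<d'\leq\al.
\]
\end{definition}

For a constant-linear aggregator, this just says that $0<H(\one_E)<1$. For a variational aggregator on finitely many states, $m$ is concave with right derivative $\min\{\pi(E):c(\pi)=0\}$ at zero, so $E$ is regular when this number lies in $(0,1)$. A regular event therefore exists unless the zero-cost priors form a face of the simplex.\footnote{Suppose the minimum is $0$ or $1$ for every event. If some zero-cost prior charges a state, the minimum for the complement of that state is $0$, so the point mass on that state has zero cost. The zero-cost priors form a convex set, which is then a face.}

For $\la\in\R$ let
\[
g_\la(t)=\frac{e^{\la t}-1}{e^\la-1},\qquad g_0(t)=t.
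\]
Given a constant-linear representation $(w,J)$ with utility $W$, put
\[
u_\la=g_\la^{-1}\circ w,\qquad H_\la=g_\la^{-1}\circ J\circ g_\la.
\]
The identity $g_\la(t+c)=e^{\la c}g_\la(t)+g_\la(c)$ shows that $H_\la$ is translation invariant. The representations $(u_\la,H_\la)$ are distinct, and they all rank $X_0$ as $(w,J)$ does. When $J$ is an expectation and $\la<0$, they are multiplier preferences.

\begin{theorem}\label{thm:main}
Let $(u,H)$ be a translation-invariant representation with a regular event, and let $\succeq$ be the preference it induces on $X_0$. There is a constant $C$, depending only on $H$, such that the following hold for every translation-invariant representation $(\hat u,\hat H)$.
\begin{enumerate}
\item For every lottery $\ell$ under which the variance $\Var_\ell(u)$ is positive,
\[
\rho\leq \frac{C}{\Var_\ell(u)}\;r_{X_\ell}.
\]
\item If $\succeq$ has no constant-linear representation, then $\rho\leq C\,r_{X_0}$.
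\item If $\succeq$ has a constant-linear representation $(w,J)$, then its translation-invariant representations are exactly the pairs $(u_\la,H_\la)$ with $\la\in\R$, and
\[
\inf_{\la\in\R}\norm{W-g_\la\circ\hat V}_{X_0}\leq C\,r_{X_0}.
\]
\end{enumerate}
\end{theorem}

Since $\norm{V-\hat V}_X\leq\rho$ (Lemma~\ref{lem:lip}), the first two parts recover the utility of every Anscombe-Aumann act. In CEL's setting, and for these models, their conclusion thus follows from convergence of preferences on $[a,b]^S$ and one further point.

The estimate need not have a regular event. The constant in part (2) comes from a compactness argument and is not explicit. The dependence on $\ell$ in part (1) is of the right order in case (3). Indeed, if $(u,H)=(u_\la,H_\la)$, then the estimate $(u_{\la+1},H_{\la+1})$ is at a fixed distance, and by Taylor's theorem its regret on $X_\ell$ is at most a constant times $\Var_\ell(u)$.

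\begin{corollary}\label{cor:var}
Let $(u,H)$ be variational with a regular event, and let $\succeq$ be the preference it induces on $X_0$. The following are equivalent.
\begin{enumerate}
\item $\succeq$ has no max-min representation.
\item $(u,H)$ is the only variational representation of $\succeq$.
\item Along any sequence of variational estimates, $r_{X_0}\to0$ implies $\rho\to0$.
\item There is $C$ such that $\rho\leq C\,r_{X_0}$ for all variational estimates.
\end{enumerate}
\end{corollary}

\begin{example}
In case (3) of Theorem~\ref{thm:main}, the function $m$ has the form
\begin{equation}\label{eq:m}
m(d)=\la^{-1}\log(1-\ta+\ta e^{\la d}),\qquad\ta=J(\one_E),
\end{equation}
read as $\ta d$ when $\la=0$. So one event for which $m$ has a different form puts us in case (2). For the monotone mean-variance preferences of \cite{MMR}, and an event of prior probability $\ta\in(0,1)$, we have $m(d)=\ta d-k\ta(1-\ta)d^2$ near zero, with $k>0$. These preferences are therefore recovered at a linear rate with no lottery.
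\end{example}

\begin{example}
Regularity cannot simply be dropped. With two states, let $H(x)=\min\{x_1,x_2+\frac12\}$. This aggregator is variational. The preference on $X_0$ has no constant-linear representation, because the second state is irrelevant for nearly constant acts but not for all acts. Yet $H$ commutes with every increasing homeomorphism $\varphi$ of $\R$ that satisfies $\varphi(0)=0$ and $\varphi(t+\frac12)=\varphi(t)+\frac12$. We may choose $\varphi\neq\id$ to fix any finite set of numbers. Then $(\varphi\circ u,H)$ and $(u,H)$ rank $X_\ell$ in the same way, for any given $\ell$ with finite support.
\end{example}

\subsection{Biseparable preferences}

An aggregator is \df{biseparable} if, for all events $E$ and all $s\geq t$,
\[
H(sEt)=H(\one_E)\,s+(1-H(\one_E))\,t.
\]
Constant-linear aggregators are biseparable. The lottery needed in case (3) above becomes unnecessary if the analyst confines her estimates to this class.

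\begin{theorem}\label{thm:bisep}
Let $(u,H)$ and $(\hat u,\hat H)$ be biseparable, and let $E$ be an event with $\ta=H(\one_E)\in(0,1)$. Then
\[
\norm{u-\hat u}\leq\norm{V-\hat V}_{X_0}\leq\frac{4}{\ta(1-\ta)}\,r_{X_0}.
\]
If both are constant-linear, then $\rho\leq12\,r_{X_0}/(\ta(1-\ta))$. No bound of this form on $\norm{u-\hat u}$ holds with $4$ replaced by a number below $1/4$.
\end{theorem}

\section{Recovery from finite experiments}\label{sec:finite}

Let $S$ be finite and $Z=[a,b]$. Choose prizes $a=z_0<\dots<z_N=b$ and a lottery $\ell$. The experiment offers all pairs from $\{z_0,\dots,z_N\}^S\cup\{\ell\}$. An estimate \df{fits} the experiment if it reproduces every strict preference of the agent among these pairs.

\begin{corollary}\label{cor:finite}
Let $(u,H)$ and $C$ be as in Theorem~\ref{thm:main}, with $u$ weakly increasing and $\Var_\ell(u)>0$. Every translation-invariant estimate that has a weakly increasing index and fits the experiment satisfies
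\[
\rho\leq\frac{2C}{\Var_\ell(u)}\,\max_i\,\bigl(u(z_{i+1})-u(z_i)\bigr).
\]
In case (2) of that theorem, both the lottery and the variance can be omitted.
\end{corollary}

For a Lipschitz index and an evenly spaced grid, the error is of order $1/N$. By comparison, Corollary 1 of CEL gives convergence without a rate, from experiments that become dense in all Anscombe-Aumann acts.

\section{Proofs}\label{sec:proofs}

We write $\osc h=\sup h-\inf h$.

\subsection{Lemmas}

\begin{lemma}\label{lem:lip}
A translation-invariant aggregator is $1$-Lipschitz. For two translation-invariant representations, $\norm{V-\hat V}_X\leq\rho\leq3\norm{V-\hat V}_{X_0}$.
\end{lemma}

\begin{proof}
Let $c=\norm{x-y}$ and $y'=\min\{y+c,1\}$. Then $x\leq y'$, $y'-c\in B$ and $y'-c\leq y$. So $H(x)\leq H(y'-c)+c\leq H(y)+c$. This proves the first claim, which gives $\norm{V-\hat V}_X\leq\rho$. Next, $\norm{u-\hat u}\leq\norm{V-\hat V}_{X_0}$. Any $x\in B$ equals $\hat u\circ f$ for some $f\in X_0$, and then $|H(x)-\hat H(x)|\leq\norm{u-\hat u}+|V(f)-\hat V(f)|$.
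\end{proof}

Call an increasing homeomorphism $\psi$ of $[0,1]$ an \df{$\ep$-conjugacy for $H$} if there is a translation-invariant aggregator $\hat H$ with
\[
|\psi(\hat H(x))-H(\psi\circ x)|\leq\ep\quad\text{for all }x\in B.
\]
The next lemma reduces our problem to the study of such maps.

\begin{lemma}\label{lem:straight}
Let $(u,H)$ and $(\hat u,\hat H)$ be translation invariant, $X_0\subseteq Y\subseteq X$, and $\ep>6r_Y$. There is an $\ep$-conjugacy $\psi$ for $H$ with $\norm{V-\psi\circ\hat V}_Y\leq\ep/2$.
\end{lemma}

\begin{proof}
If $\ep>6$, take the identity. Otherwise let $n=\lfloor6/\ep\rfloor$, so that $r_Y<\ep/6\leq1/n\leq\ep/3$. Choose prizes with $u(z_i)=i/n$ for $0\leq i\leq n$. Since $1/n>r_Y$, the numbers $\hat u(z_i)$ increase strictly. Put $t_0=0$, $t_n=1$, and $t_i=\hat u(z_i)$ for the other $i$. Let $\psi$ be the piecewise linear map with $\psi(t_i)=i/n$.

If $f\in Y$ and $t_i\leq\hat V(f)\leq t_{i+1}$, then $i/n-r_Y\leq V(f)\leq(i+1)/n+r_Y$. Hence $|V(f)-\psi(\hat V(f))|\leq\ep/2$. Given $x\in B$, write $x=\hat u\circ f$ with $f\in X_0$. Then $\psi(\hat H(x))$ is within $\ep/2$ of $V(f)=H(u\circ f)$. So is $H(\psi\circ x)$, by Lemma~\ref{lem:lip}, because $\norm{u-\psi\circ\hat u}\leq\ep/2$.
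\end{proof}

We first find the approximate conjugacies of a constant-linear aggregator.

\begin{lemma}\label{lem:exp}
Let $J$ be constant-linear with $\ta=J(\one_E)\in(0,1)$, and let $\psi$ be an $\ep$-conjugacy for $J$, where $\ep\geq0$. Then there is $\la\in\R$ with
\[
\norm{\psi-g_\la}\leq\frac{132\,\ep}{\min\{\ta,1-\ta\}}.
\]
\end{lemma}

\begin{proof}
Let $M(s,t)=\hat H(sEt)$ for $s\geq t$. This function is continuous and translation invariant, and $t\leq M(s,t)\leq s$. For a function $\chi$ on an interval, let
\[
D(\chi)=\sup_{s\geq t}|\chi(M(s,t))-\ta\chi(s)-(1-\ta)\chi(t)|.
\]
Then $D(\psi)\leq\ep$. We use only these facts. They are preserved if we replace $\psi(t)$, $M(s,t)$ and $\ta$ by $1-\psi(1-t)$, $1-M(1-t,1-s)$ and $1-\ta$. As $1-g_\la(1-t)=g_{-\la}(t)$, we may assume that $L=\psi^{-1}(\frac12)\leq\frac12$. Put $\da=3\ep/\min\{\ta,1-\ta\}$. The goal is $\norm{\psi-g_\la}\leq44\da$, so we may also assume that $\da\leq\frac14$.

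\emph{Step 1: translates of $\psi$ are nearly affine in $\psi$.}
Let $\chi$ be bounded on $[0,b]$ and vanish at both ends. By the intermediate value theorem, every point of $[0,b]$ is of the form $M(s,0)$ or $M(b,t)$ with $s,t\in[0,b]$. Thus $\norm\chi\leq\max\{\ta,1-\ta\}\norm\chi+D(\chi)$, that is, $\norm\chi\leq D(\chi)/\min\{\ta,1-\ta\}$.

For $\tau\in[0,L]$ let $A(\tau)=(1-\psi(\tau))/\psi(1-\tau)\in[\frac12,2]$. The function $\chi(t)=\psi(t+\tau)-\psi(\tau)-A(\tau)\psi(t)$ vanishes at both ends of $[0,1-\tau]$. Translation invariance of $M$ gives $D(\chi)\leq3\ep$. Hence
\begin{equation}\label{eq:A}
|\psi(t+\tau)-\psi(\tau)-A(\tau)\psi(t)|\leq\da\qquad(0\leq\tau\leq L,\ 0\leq t\leq1-\tau).
\end{equation}
Let $a=A(L)\in[\frac12,1]$ and $\kappa=2(a-1)\in[-1,0]$. Taking $\tau=L$,
\begin{equation}\label{eq:shift}
|\psi(t+L)-\tfrac12-a\psi(t)|\leq\da\qquad(0\leq t\leq1-L).
\end{equation}
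Comparing \eqref{eq:A} at $t=L$ with \eqref{eq:shift} at $t=\tau$ gives $|A(\tau)-1-\kappa\psi(\tau)|\leq4\da$. Since $\psi(\tau)\leq\frac12$, inequality \eqref{eq:A} at $t=\tau$ now yields
\begin{equation}\label{eq:double}
|\psi(2\tau)-2\psi(\tau)-\kappa\psi(\tau)^2|\leq3\da\qquad(0\leq\tau\leq L).
\end{equation}

\emph{Step 2: comparison with an exact solution.}
Let $\gamma(t)=(a^{t/L}-1)/\kappa$, or $\gamma(t)=t/(2L)$ if $\kappa=0$. This function is increasing, has $\gamma(L)=\frac12$, and satisfies \eqref{eq:shift} and \eqref{eq:double} with no error. So $e=\psi-\gamma$ satisfies
\[
|e(t+L)-ae(t)|\leq\da,\qquad|e(2\tau)-q(\tau)e(\tau)|\leq3\da,
\]
where $q=2+\kappa(\psi+\gamma)$. Let $K=\max_{[0,L]}|e|$. If $\tau\in[L/2,L]$, then $q(\tau)\geq2a\geq1$ and $|e(2\tau)|\leq aK+\da$, so $|e(\tau)|\leq K/2+4\da$. If $\tau\leq L/2$, then $\gamma(\tau)\leq1/(2+2\sqrt a)\leq\frac13$, so $q(\tau)\geq\frac76$ and $|e(\tau)|\leq\frac67(K+3\da)$. It follows that $K\leq18\da$.

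Let $j=\lfloor1/L\rfloor$ and $\sigma=1+a+\dots+a^{j-1}$. Iterating \eqref{eq:shift} gives $1\geq\psi(jL)\geq(\frac12-\da)\sigma$, so $\sigma\leq4$. Every point of $[0,1]$ is reached from $[0,L]$ by at most $j$ shifts of length $L$. Therefore $\norm e\leq K+\sigma\da\leq22\da$. Finally, $\gamma=\gamma(1)g_\la$ for $\la=(\log a)/L$, and $|\gamma(1)-1|=|e(1)|\leq22\da$.
\end{proof}

The next lemma is the core of the argument. It says that, outside the exponential family, the small increments of an approximate conjugacy are nearly independent of their location. Write $I_\tau(t)=\psi(t+\tau)-\psi(t)$ for $t\in[0,1-\tau]$.

\begin{lemma}\label{lem:rigid}
Let $H$ be translation invariant with a regular event $E$. Suppose that there is no $\la$ for which $g_\la\circ H\circ g_\la^{-1}$ is constant-linear. Then there are $\eta\in(0,1)$ and $K>0$ such that, for every $\ep$-conjugacy $\psi$ for $H$ and every $\tau\in(0,1)$,
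\[
\max I_\tau\leq\eta\quad\Longrightarrow\quad\osc I_\tau\leq K\ep.
\]
\end{lemma}

\begin{proof}
Suppose not. Then for each $k\geq2$ there are $\tau_k$ and an $\ep_k$-conjugacy $\psi_k$, with aggregator $\hat H_k$, such that the function
\[
h_k(y)=\psi_k(\psi_k^{-1}(y)+\tau_k)-y,\qquad0\leq y\leq b_k=\psi_k(1-\tau_k),
\]
satisfies $0<h_k\leq1/k$ and $\eta_k:=\osc h_k>k\ep_k$. Note that $\eta_k,\ep_k\to0$, that $b_k=1-h_k(b_k)\to1$, and that $\id+h_k$ is increasing. Put
\[
\xi_k=\frac{h_k-\min h_k}{\eta_k},\qquad G_k=\psi_k\circ\hat H_k\circ\psi_k^{-1}.
\]
Then $\xi_k$ is continuous with range $[0,1]$, and $G_k$ is a continuous aggregator with $\norm{G_k-H}\leq\ep_k$.

Let $y\in B$ take values in $[0,b_k]$. Translation invariance of $\hat H_k$ means that $G_k(y+h_k\circ y)=G_k(y)+h_k(G_k(y))$. So $h_k(G_k(y))$ is within $2\ep_k$ of $H(y+h_k\circ y)-H(y)$. Subtract $\min h_k$, use translation invariance of $H$, and divide by $\eta_k$. We obtain
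\begin{equation}\label{eq:lin}
\left|\xi_k(G_k(y))-\frac{H(y+\eta_k\,\xi_k\circ y)-H(y)}{\eta_k}\right|\leq\frac2k.
\end{equation}
Now take $y=sEt$ with $0\leq s-t\leq\al/2$, and let $k\geq2/\al$. We have $H(sEt)=t+m(s-t)$. The perturbed payoffs are ordered in the same way and differ by at most $\al$. By regularity, there is $p\in[\al,1-\al]$, depending on $k$, $s$ and $t$, with
\begin{equation}\label{eq:bet}
|\xi_k(G_k(sEt))-p\,\xi_k(s)-(1-p)\,\xi_k(t)|\leq2/k.
\end{equation}

\emph{Step 1: compactness.}
Fix $c\in(0,1)$. For $0<\da<\min\{c,1-c,\al/4\}$, let $O(\da)$ be the limit superior of the oscillation of $\xi_k$ on $[c-\da,c+\da]$. Put $t=c-\al\da/2$. As $s$ runs from $t$ to $c+\da$, the number $G_k(sEt)$ moves continuously from $t$ to at least $t+\al(\da+\al\da/2)-\ep_k$. For large $k$ it therefore covers $[c-\al\da/2,c+\al\da/2]$. By \eqref{eq:bet}, each value of $\xi_k$ on this interval is within $2/k$ of $\al\xi_k(t)$ plus $1-\al$ times an average of values of $\xi_k$ on $[c-\da,c+\da]$. As $t$ is fixed,
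\[
O(\al\da/2)\leq(1-\al)\,O(\da).
\]
Hence $O(\da)\to0$ as $\da\to0$, and the $\xi_k$ are equicontinuous at $c$. By the Arzel\`a-Ascoli theorem we may pass to a subsequence that converges locally uniformly on $(0,1)$ to a continuous function $\xi$.

\emph{Step 2: $\xi$ is not constant.}
Suppose that $\xi\equiv c$, and let $t_k\in[0,b_k]$ converge. We claim that $\xi_k(t_k)\to c$. This is clear if the limit is interior. If $t_k\to0$, apply \eqref{eq:bet} with $s=\al/2$ and $t=t_k$. Since $G_k(sEt_k)\to m(\al/2)\in(0,1)$ and $1-p\geq\al$, the claim follows. If $t_k\to1$, take $s=t_k$ and $t=1-\al/2$. Now $G_k(t_kEt)\to1-\al/2+m(\al/2)\in(0,1)$, and $p\geq\al$ gives the claim. This is impossible, because every $\xi_k$ attains both $0$ and $1$.

\emph{Step 3: $\xi$ is affine or exponential.}
The function $m$ is Lipschitz, so we can choose points $d_n\downarrow0$ in $(0,\al)$ at which it is differentiable. Let $k\to\infty$ in \eqref{eq:lin} with $y=(t+d_n)Et$ and $0<t<1-d_n$. We get
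\[
\xi(t+m(d_n))=m'(d_n)\,\xi(t+d_n)+(1-m'(d_n))\,\xi(t).
\]
Let the random variable $\Delta_n$ equal $d_n-m(d_n)$ with probability $m'(d_n)$, and $-m(d_n)$ otherwise. Then $0<|\Delta_n|\leq d_n$, and $\xi(c)=\E\,\xi(c+\Delta_n)$ for $d_n<c<1-d_n$.

Let $\zeta$ be any mollification of $\xi$, and $c$ an interior point of its domain. Then $\zeta(c)=\E\,\zeta(c+\Delta_n)$ for large $n$, so Taylor's theorem gives
\[
0=\zeta'(c)\,\E\Delta_n+\tfrac12(\zeta''(c)+o(1))\,\E\Delta_n^2.
\]
Thus $\la_n\zeta'(c)\to\zeta''(c)$, where $\la_n=-2\,\E\Delta_n/\E\Delta_n^2$. By Step 2, some mollification has a nonzero derivative somewhere. So $\la_n$ converges to a real number $\la$, and then every mollification satisfies $\zeta''=\la\zeta'$. Hence $\xi$ solves this equation as a distribution, and it is a nonconstant element of the span of $1$ and $g_\la$.

\emph{Step 4: $H$ belongs to the exponential family.}
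Fix a partition of $S$ into $n$ nonempty events, and view $H$ as a Lipschitz function on $[0,1]^n$. By Rademacher's theorem it is differentiable at almost every $y\in(0,1)^n$. At such a point, the identity
\begin{equation}\label{eq:inf}
\zeta(H(y))=\sum_i\partial_iH(y)\,\zeta(y_i)
\end{equation}
holds for $\zeta=\xi$ by \eqref{eq:lin}, and for $\zeta=1$ by translation invariance. So it holds throughout the span of $1$ and $g_\la$.

Let $g=g_{-\la}$ and $J=g\circ H\circ g^{-1}$. For $c\in[0,1]$, the function $\zeta=(g-c)/g'$ lies in this span. At $x=g\circ y$, the chain rule gives $\partial_iJ(x)=g'(H(y))\,\partial_iH(y)/g'(y_i)$. Thus \eqref{eq:inf} becomes Euler's identity:
\[
\sum_i\partial_iJ(x)(x_i-c)=J(x)-c\quad\text{for almost every }x.
\]
By Fubini's theorem, for almost every $x$ the locally Lipschitz function $\beta\mapsto(J(c+\beta(x-c))-c)/\beta$ has zero derivative almost everywhere on $(0,1]$. So it is constant. By continuity, and because the partition was arbitrary,
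\[
J(\beta x+(1-\beta)c)=\beta J(x)+(1-\beta)c\quad\text{for all }x\in B,\ c\in[0,1],\ \beta\in(0,1].
\]
Finally, let $x$ and $y=Ax+A'$ lie in $B$, with $A>0$. For small $\beta>0$ there is $c\in[0,1]$ with $\beta y+(1-\beta)/2=\beta Ax+(1-\beta A)c$. Applying $J$ to both sides gives $J(y)=AJ(x)+A'$. So $J$ is constant-linear, contrary to the hypothesis.
\end{proof}

\begin{lemma}\label{lem:id}
Under the hypotheses of Lemma~\ref{lem:rigid}, every $\ep$-conjugacy $\psi$ for $H$ satisfies $\norm{\psi-\id}\leq12K\ep/\eta$.
\end{lemma}

\begin{proof}
We may assume that $K\ep\leq\eta/4$. The function $\mu(\tau)=\max I_\tau$ is weakly increasing, tends to $0$ at $0$, and satisfies $\mu(1)=1$ and $\mu(2\tau)\leq2\mu(\tau)$. Let $N$ be the least power of two with $\mu(1/N)\leq\eta$. Then $N\geq2$ and $\mu(1/N)>\eta/2$. By Lemma~\ref{lem:rigid}, $\min I_{1/N}\geq\eta/4$. As $N$ consecutive increments of length $1/N$ sum to one, $N\leq4/\eta$.

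Any increment of length $\tau$ is a sum of $N$ increments of length $\tau/N$, and Lemma~\ref{lem:rigid} applies to these. So $e=\psi-\id$ satisfies
\[
|e(t+\tau)-e(t)-e(\tau)|\leq\da:=4K\ep/\eta\qquad(t,\tau\geq0,\ t+\tau\leq1).
\]
For $t\leq\frac12$, taking $\tau=t$ gives $|e(t)|\leq(\norm e+\da)/2$. For $t\geq\frac12$, taking $\tau=1-t$ gives $|e(t)|\leq|e(1-t)|+\da$, since $e(1)=0$. Hence $\norm e\leq3\da$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:closed}}

If $f_k\succeq^kf'_k$ and $(f_k,f_k')\to(f,f')$ along a subsequence, then $V(f')-V(f)\leq\limsup_k r_Y(V,V^k)$. This proves one direction. Conversely, suppose that along a subsequence there are $f_k\succeq^kf'_k$ with $V(f'_k)-V(f_k)\geq\eta>0$. By compactness, these pairs have a limit point. It belongs to $\Ls(\succeq^k)$ and not to $\succeq$. \qed

\subsection{Proof of Theorem~\ref{thm:AA}}

The first inequality follows by restriction to prizes, and the last is \eqref{eq:trivial}. For $t\in[0,1]$, let $p_t$ pay a prize with $\hat u=1$ with probability $t$, and a prize with $u=0$ otherwise. Define $q_t$ in the same way, with $u$ and $\hat u$ exchanged. Then
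\[
V(p_t)\leq t\leq\hat V(p_t),\qquad\hat V(q_t)\leq t\leq V(q_t).
\]
Given $f$, take $t=\hat V(f)$. Then $\hat V(p_t)\geq\hat V(f)\geq\hat V(q_t)$, so
\[
t-r_X\leq V(q_t)-r_X\leq V(f)\leq V(p_t)+r_X\leq t+r_X.
\]
This proves part (1). For part (2), let $x\in B$ and $f=p_{x(\cdot)}$. Aggregators are monotone, so $V(f)\leq H(x)$ and $\hat H(x)\leq\hat V(f)$. Hence $\hat H(x)-H(x)\leq\norm{V-\hat V}_X$. The act $q_{x(\cdot)}$ gives the opposite bound. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $E$ be a regular event. The letters $c,c_0,C_1,C_2,\dots$ denote positive constants that depend only on $H$.

\emph{Part (2).}
If $g_\la\circ H\circ g_\la^{-1}$ were constant-linear, it would represent $\succeq$ together with the index $g_\la\circ u$. So Lemma~\ref{lem:id} applies. For $\ep>6r_{X_0}$, take $\psi$ from Lemma~\ref{lem:straight}. Then
\[
\norm{V-\hat V}_{X_0}\leq\ep/2+\norm{\psi-\id}\leq C_1\ep.
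\]
Let $\ep\downarrow6r_{X_0}$ and apply Lemma~\ref{lem:lip}.

\emph{Part (3).}
Let $(\tilde u,\tilde H)$ be any translation-invariant representation of $\succeq$, with utility $\tilde V$. Both $W$ and $\tilde V$ map $X_0$ onto $[0,1]$, so $W=\psi\circ\tilde V$ on $X_0$ for an increasing bijection $\psi$ of $[0,1]$. This $\psi$ is a homeomorphism, with $w=\psi\circ\tilde u$ and $\psi\circ\tilde H=J\circ\psi$. Regularity and Lemma~\ref{lem:lip} give $\al^2\leq H(\one_E)\leq1-\al^2$. Taking $\tilde H=H$, we see that $\ta=J(\one_E)\in(0,1)$. Lemma~\ref{lem:exp} with $\ep=0$ now shows that $\psi=g_\la$ for some $\la$, so $(\tilde u,\tilde H)=(u_\la,H_\la)$.

In particular, $(u,H)=(u_{\la_0},H_{\la_0})$ for some $\la_0$. By \eqref{eq:m}, $\ta$ and $\la_0$ are determined by $H$. Write $g=g_{\la_0}$. Let $Y$ be $X_0$ or $X_\ell$, let $\ep>6r_Y$, and take $\psi$ from Lemma~\ref{lem:straight}. As $g$ is Lipschitz and $g\circ H=J\circ g$, the map $g\circ\psi$ is a $C_2\ep$-conjugacy for $J$. By Lemma~\ref{lem:exp}, there is $\la$ with
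\begin{equation}\label{eq:near}
\norm{g\circ V-g_\la\circ\hat V}_Y\leq C_3\ep.
\end{equation}
Since $W=g\circ V$ on $X_0$, letting $\ep\downarrow6r_{X_0}$ proves part (3).

\emph{Part (1).}
Let $v=\Var_\ell(u)\leq\frac14$. In case (2) the claim follows from $r_{X_0}\leq r_{X_\ell}$. In case (3), take $Y=X_\ell$ in \eqref{eq:near}, and define $\varphi_\mu=g_\mu^{-1}\circ g$ for $\mu\in\R$. As $g^{-1}$ is Lipschitz,
\begin{equation}\label{eq:near2}
\norm{V-\varphi_\la^{-1}\circ\hat V}_{X_\ell}\leq\da:=C_4\ep.
\end{equation}
We use the lottery to show that $\la$ is near $\la_0$. Expectations below are taken under $\ell$. Let $x=\varphi_\la^{-1}\circ\hat u$, a function on $Z$, and let
\[
Q(\mu)=\varphi_\mu^{-1}\bigl(\E\,\varphi_\mu(x)\bigr).
\]
By \eqref{eq:near2} at prizes, $\norm{u-x}\leq\da$, and so $\Var_\ell(x)\geq v-2\da$. By \eqref{eq:near2} at $\ell$, $|\E u-Q(\la)|\leq\da$. Since $Q(\la_0)=\E x$, we have $|Q(\la)-Q(\la_0)|\leq2\da$.

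The Arrow-Pratt coefficient of $g_\mu^{-1}$ is
\[
R_\mu(y)=\frac{e^\mu-1}{1+(e^\mu-1)y},\qquad\text{and}\qquad
\frac{\partial R_\mu(y)}{\partial\mu}=\frac{e^\mu}{(1+(e^\mu-1)y)^2}>0.
\]
So $g_\nu^{-1}\circ g_\mu$ is concave for $\nu>\mu$, and $Q$ is weakly decreasing by Jensen's inequality. Let $\mu$ be the point of $[\la_0-1,\la_0+1]$ nearest to $\la$. Then $|Q(\mu)-\E x|\leq2\da$. Moreover,
\[
-\varphi_\mu''/\varphi_\mu'=g'\cdot(R_\mu-R_{\la_0})\circ g,
\]
and $\varphi'_\mu$ is bounded above and away from zero, uniformly for $\mu$ in this interval. Hence $\varphi_\mu''$ does not change sign, and $|\varphi_\mu''|\geq2c|\mu-\la_0|$. By Taylor's theorem,
\[
c\,|\mu-\la_0|\Var_\ell(x)\leq|\E\,\varphi_\mu(x)-\varphi_\mu(\E x)|
=|\varphi_\mu(Q(\mu))-\varphi_\mu(\E x)|\leq C_5\da.
\]
For a sufficiently small $c_0$, the condition $\da\leq c_0v$ therefore implies $|\mu-\la_0|\leq C_6\da/v<1$. In that case $\mu=\la$ and $\norm{\varphi_\la^{-1}-\id}\leq C_7\da/v$, so \eqref{eq:near2} gives
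\[
\norm{V-\hat V}_{X_0}\leq C_8\da/v.
\]
If $\da>c_0v$, this bound holds trivially once $C_8\geq1/c_0$. Let $\ep\downarrow6r_{X_\ell}$ and apply Lemma~\ref{lem:lip}. \qed

\subsection{Proof of Corollary~\ref{cor:var}}

Clearly (4) implies (3). Constant sequences show that (3) implies (2).

Suppose that $\succeq$ has a max-min representation $(w,J)$. On any finite partition, $J(x)=\min_{\pi\in\Pi}\pi\cdot x$ for a set of priors $\Pi$. For $\la<0$, the aggregator $H_\la(x)=\min_{\pi\in\Pi}\la^{-1}\log\sum_i\pi_ie^{\la x_i}$ is then concave. So there is a continuum of variational representations, and (2) implies (1).

Suppose that $\succeq$ has a constant-linear representation $(w,J)$. By Theorem~\ref{thm:main}, $H=g_\la^{-1}\circ J\circ g_\la$ for some $\la$. As $J$ is homogeneous and Lipschitz, and $g_\la'(0)>0$, we have $J(x)=\lim_{\beta\downarrow0}H(\beta x)/\beta$. So $J$ is concave, and hence max-min. Thus (1) puts us in case (2) of Theorem~\ref{thm:main}, which gives (4). \qed

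\subsection{Proof of Theorem~\ref{thm:bisep}}

Write $r=r_{X_0}$ and $\psi(t)=\sup\{V(f):f\in X_0,\ \hat V(f)\leq t\}$. This function is weakly increasing, and
\begin{equation}\label{eq:env}
0\leq\psi(\hat V(f))-V(f)\leq r\quad\text{for all }f\in X_0.
\end{equation}
In particular, $\psi(1)=1$ and $0\leq\psi(0)\leq r$.

Let $M(s,t)=H(sEt)$ and $\hat M(s,t)=\hat H(sEt)$. By biseparability for $E$ and its complement, $M$ is a translation-invariant aggregator on two states. Given $s\geq t$, choose prizes with $\hat u(z)=s$ and $\hat u(z')=t$. By \eqref{eq:env}, both $\psi(\hat M(s,t))$ and $M(\psi(s),\psi(t))$ exceed $M(u(z),u(z'))$ by an amount in $[0,r]$. Hence
\[
|\psi(\hat M(s,t))-\ta\psi(s)-(1-\ta)\psi(t)|\leq r.
\]
For $c=(s+t)/2$ we have the midpoint identity of \cite{GMMS},
\[
\hat M(\hat M(s,c),\hat M(c,t))=\hat M(s,t),
\]
which follows by expanding the left side. Apply $\psi$. The left side is then within $2r$ of $\ta^2\psi(s)+2\ta(1-\ta)\psi(c)+(1-\ta)^2\psi(t)$, and the right side is within $r$ of $\ta\psi(s)+(1-\ta)\psi(t)$. Therefore
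\[
|2\psi(c)-\psi(s)-\psi(t)|\leq\da:=\frac{3r}{\ta(1-\ta)}.
\]
Let $l$ be the affine function that agrees with $\psi$ at $0$ and $1$. Every point of $[0,1]$ is the midpoint of an endpoint and another point. So $2\norm{\psi-l}\leq\norm{\psi-l}+\da$. As $0\leq l-\id\leq r$, inequality \eqref{eq:env} gives $\norm{V-\hat V}_{X_0}\leq r+\da\leq4r/(\ta(1-\ta))$. The bound on $\rho$ follows from Lemma~\ref{lem:lip}.

For the last claim, take two states, $H(x)=\hat H(x)=\ta x_1+(1-\ta)x_2$, and $u=\hat u+\eta\hat u(1-\hat u)$ with $0<\eta<1$. For an act with $\hat u\circ f=(s,t)$,
\[
\hat V(f)+\eta\hat V(f)(1-\hat V(f))-V(f)=\eta\,\ta(1-\ta)(s-t)^2.
\]
So $r\leq\eta\,\ta(1-\ta)$, while $\norm{u-\hat u}=\eta/4$. \qed

\subsection{Proof of Corollary~\ref{cor:finite}}

Let $\omega=\max_i(u(z_{i+1})-u(z_i))$, and let $f,f'\in X_\ell$ satisfy $\hat V(f)\geq\hat V(f')$. Round the prizes of $f$ up to the grid and those of $f'$ down, leaving $\ell$ unchanged. The inequality persists for the rounded acts. Since the estimate fits the experiment, it also holds for them with $V$ in place of $\hat V$. By Lemma~\ref{lem:lip}, each rounding changes $V$ by at most $\omega$. Thus $r_{X_\ell}\leq2\omega$, and likewise $r_{X_0}\leq2\omega$ when the lottery is omitted. Now apply Theorem~\ref{thm:main}. \qed

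\begin{thebibliography}{99}

\bibitem{CE} C.~P. Chambers and F. Echenique, Decision theory and the ``almost implies near'' phenomenon, arXiv:2502.07126, 2025.

\bibitem{CEL21} C.~P. Chambers, F. Echenique and N.~S. Lambert, Recovering preferences from finite data, \emph{Econometrica} 89 (2021), 1633--1664.

\bibitem{CEL23} C.~P. Chambers, F. Echenique and N.~S. Lambert, Recovering utility, arXiv:2301.11492, 2023.

\bibitem{CL} B. Chen and J. Liu, Eliciting von Neumann-Morgenstern utility from discrete choices with response error, arXiv:2603.26065, 2026.

\bibitem{GMMS} P. Ghirardato, F. Maccheroni, M. Marinacci and M. Siniscalchi, A subjective spin on roulette wheels, \emph{Econometrica} 71 (2003), 1897--1908.

\bibitem{GM} P. Ghirardato and M. Marinacci, Risk, ambiguity, and the separation of utility and beliefs, \emph{Mathematics of Operations Research} 26 (2001), 864--890.

\bibitem{GS} I. Gilboa and D. Schmeidler, Maxmin expected utility with non-unique prior, \emph{Journal of Mathematical Economics} 18 (1989), 141--153.

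\bibitem{Hy} D.~H. Hyers, On the stability of the linear functional equation, \emph{Proceedings of the National Academy of Sciences} 27 (1941), 222--224.

\bibitem{LN} R.~D. Luce and L. Narens, Classification of concatenation measurement structures according to scale type, \emph{Journal of Mathematical Psychology} 29 (1985), 1--72.

\bibitem{MMR} F. Maccheroni, M. Marinacci and A. Rustichini, Ambiguity aversion, robustness, and the variational representation of preferences, \emph{Econometrica} 74 (2006), 1447--1498.

\bibitem{MC} A. Mas-Colell, On the continuous representation of preorders, \emph{International Economic Review} 18 (1977), 509--513.

\bibitem{N} L. Nascimento, On the stability of utilitarian aggregation, arXiv:2504.17061, 2025.

\bibitem{Pr} J.~W. Pratt, Risk aversion in the small and in the large, \emph{Econometrica} 32 (1964), 122--136.

\bibitem{Sc} D. Schmeidler, Subjective probability and expected utility without additivity, \emph{Econometrica} 57 (1989), 571--587.

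\bibitem{St} T. Strzalecki, Axiomatic foundations of multiplier preferences, \emph{Econometrica} 79 (2011), 47--73.

\end{thebibliography}
\end{document}
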